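# The Optimal Gap of Uncoupled Rules for Dynkin's Stopping Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—A rule for Dynkin's stopping game is *uncoupled* if each player chooses his strategy from the Markov chain and his own reward alone. Yasuda's look-ahead rules are of this kind. For ordered rewards in $[0,1]$, we find the smallest worst-case duality gap of an uncoupled rule. Under Yasuda's closedness and limit conditions of depth $k$, it is $0$ for $k=1$ and exactly $\sqrt2-1$ for every $k\ge2$, including $k=\infty$. Two uniformly distributed thresholds guarantee $\sqrt2-1$ on every chain, even without those conditions. If randomization is forbidden, the constant becomes $1/2$. In particular, Yasuda's optimality theorems for the game with $k\ge2$ are false, and no other uncoupled rule restores them.

**Keywords**—Dynkin's game, Look-ahead rule, Uncoupled strategies, Duality gap, Noisy duel.

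## 1. INTRODUCTION AND SUMMARY

Consider a Markov chain $(X_n)_{n\ge0}$ with transition probability $P$ on a countable set $S$, and two rewards $\varphi\le\psi$ on $S$ with values in $[0,1]$. They define two one-player stopping problems,
$$
\overline\varphi(x)=\sup_{\tau<\infty}E^x[\varphi(X_\tau)],\qquad \underline\psi(x)=\inf_{\sigma<\infty}E^x[\psi(X_\sigma)]. \tag{1.1}
$$
The finite-horizon values are given by $\overline\varphi_0=\varphi$, $\underline\psi_0=\psi$, and
$$
\overline\varphi_j=\max\{\varphi,P\overline\varphi_{j-1}\},\qquad \underline\psi_j=\min\{\psi,P\underline\psi_{j-1}\}.
$$
The $k$-Step Look Ahead ($k$-SLA) rules stop on entering the sets
$$
B_1^k=\{P\overline\varphi_{k-1}\le\varphi\},\qquad B_2^k=\{P\underline\psi_{k-1}\ge\psi\},\qquad B_i^\infty=\bigcap_{k\ge1}B_i^k. \tag{1.2}
$$
The case $k=1$ is the One-step Look Ahead (OLA) rule. For one player, it is classically optimal when its region is closed and is reached almost surely; see [1,2].

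In Dynkin's game [3,4], Player I maximizes and Player II minimizes. The payoff is $\varphi$ if I stops first and $\psi$ if II stops first. General methods of solution, from Bismut's system [5] to Le's recent forward algorithm [6], use the two rewards together. Yasuda [7] gave conditions under which they can be separated. If $B_1^1$ and $B_2^1$ are closed, and termination and limit conditions hold, then their hitting times form a saddle point. Theorems 4.1 and 4.2 and Corollary 4.3 of [7] assert the same for larger $k$ and for $k=\infty$, with a formula for the value.

In these rules, neither player needs to know the opponent's reward. We ask how well *any* rule with this property can do, measured by its duality gap. Let $\gamma_k$ be the smallest gap that such a rule can guarantee under the conditions of [7] at depth $k$. Our main result is
$$
\gamma_1=0,\qquad \gamma_k=\sqrt2-1\quad(2\le k\le\infty). \tag{1.3}
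$$
The constant $\sqrt2-1$ is also the answer when those conditions are dropped. Thus they give no worst-case advantage once $k\ge2$.

The term "uncoupled" comes from Hart and Mas-Colell [8]. For bimatrix games, Goldberg and Pastink [9] showed that the best approximation to a Nash equilibrium without communication lies between $0.501$ and $3/4$. Stopping games with private information have been studied under a common prior [10,11]; here the players have no prior on each other's rewards. Random thresholds are a known device in online search [12] and in pricing without a prior [13]. The sharp one-player regret in [13] is $1/e$, which is also the constant in the prophet inequality of Hill and Kertz [14]. We know of no earlier determination of the two-player constant in (1.3).

Section 2 formulates the game and bounds the gap of the OLA rule when its regions need not be closed. The bound is optimal to first order among uncoupled rules. Section 3 constructs games that satisfy the conditions of [7] for all $k\ge2$. They refute the three statements cited above, and they rule out every decomposition of the value into a function of $\varphi$ plus a function of $\psi$. Section 4 proves (1.3), with a lower bound that also allows limited communication between the players.

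## 2. THE OLA RULE WITHOUT CLOSEDNESS

Let $\chi$ be the reward for simultaneous stopping. For $\tau\wedge\sigma<\infty$, the payoff is
$$
R(\tau,\sigma)=\varphi(X_\tau)\mathbf 1_{\{\tau<\sigma\}}+\psi(X_\sigma)\mathbf 1_{\{\sigma<\tau\}}+\chi(X_\tau)\mathbf 1_{\{\tau=\sigma\}}. \tag{2.1}
$$
We put $R(\infty,\infty)=\xi:=\limsup_n\varphi(X_n)$. Nontermination is excluded in [7]. This difference does not affect our lower bounds on the gap, which use only finite deviations. The following assumption is in force throughout.

**ASSUMPTION 2.1.** *The rewards satisfy $0\le\varphi\le\chi\le\psi\le1$.*

A *strategy* is a stopping time that may also depend on a private random variable. The two private variables and the chain are independent. The *gap* of a pair of strategies at $x$ is
$$
\Gamma^x(\tau^*,\sigma^*)=\sup_\tau E^x[R(\tau,\sigma^*)]-\inf_\sigma E^x[R(\tau^*,\sigma)]. \tag{2.2}
$$
It suffices to take nonrandomized $\tau,\sigma$ here. The gap lies in $[0,1]$ and vanishes exactly at saddle points.

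An *uncoupled rule* is a pair of maps. The first assigns a strategy of I to $(S,P,x,\varphi)$. The second assigns a strategy of II to $(S,P,x,\psi)$. The maps are otherwise arbitrary, so each player may look ahead without limit in his own reward.

Write $\nu(B)=\inf\{n\ge0:X_n\in B\}$. The $k$-SLA rule $(\nu(B_1^k),\nu(B_2^k))$ is uncoupled. For bounded rewards, the hypotheses of [7] are as follows.

**ASSUMPTION 2.2** (depth $k$, where $1\le k\le\infty$).

1. *The inequalities $\varphi<\chi<\psi$ hold on $S$.*
2. *At least one of $B_1^k,B_2^k$ is nonempty, and $P(x,B_i^k)=1$ for $x\in B_i^k$, $i=1,2$.*
3. *From every state, $\nu(B_1^k\cup B_2^k)<\infty$ almost surely.*
4. *We have $\liminf_nE^x[\psi(X_n)]\le\varphi(x)$ on $B_1^k$, and $\limsup_nE^x[\varphi(X_n)]\ge\psi(x)$ on $B_2^k$.*

For the OLA rule we use a weaker hypothesis. Put $\nu_i=\nu(B_i^1)$ and $\nu=\nu_1\wedge\nu_2$.

**ASSUMPTION 2.3.** *From every state, almost surely, $\nu<\infty$ and $\liminf_n\psi(X_n)\le\xi$.*

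In place of closedness we use the *defects*
$$
\delta_1=\sup_{B_1^1}(\overline\varphi-\varphi),\qquad \delta_2=\sup_{B_2^1}(\psi-\underline\psi), \tag{2.3}
$$
with $\sup\emptyset=0$.

**LEMMA 2.1.** *Assumption 2.2 at depth $1$ implies Assumption 2.3 and $\delta_1=\delta_2=0$.*

**PROOF.** If the chain starts in the closed set $B_1^1$, then $\varphi(X_n)$ is a bounded supermartingale. Hence $\delta_1=0$, and similarly $\delta_2=0$.

Let $Z=\liminf_n\psi(X_n)$ and let $(\mathcal F_n)$ be the filtration of the chain. By the Markov property, Fatou's lemma and Assumption 2.2(4),
$$
E^x[Z\mid\mathcal F_n]\le\varphi(X_n)\ \text{ on }\{\nu_1\le n\},\qquad E^x[\xi\mid\mathcal F_n]\ge\psi(X_n)\ \text{ on }\{\nu_2\le n\}.
$$
Letting $n\to\infty$, Lévy's martingale convergence theorem gives $Z\le\xi$ on $\{\nu<\infty\}$. ∎

**THEOREM 2.2.** *Under Assumption 2.3, $\Gamma^x(\nu_1,\nu_2)\le\delta_1+\delta_2$ for all $x$. In particular, the OLA rule is a saddle point under Assumption 2.2 at depth $1$.*

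**PROOF.** The process $\varphi(X_{n\wedge\nu})$ is a bounded submartingale, and $R(\nu,\nu_2)\ge\varphi(X_\nu)$. Replacing $\tau$ by $\tau\vee\nu$ therefore does not decrease $E^x[R(\tau,\nu_2)]$. The same argument applies to II. So it suffices to consider deviations $\tau,\sigma\ge\nu$.

The bounded processes $\overline\varphi(X_n)$ and $\underline\psi(X_n)$ are a supermartingale and a submartingale, respectively [2]. Define them at $n=\infty$ by their limits. Assumption 2.3 gives $\underline\psi(X_\infty)\le\xi\le\overline\varphi(X_\infty)$, and taking expectations gives $\underline\psi\le\overline\varphi$ on $S$. It follows that $\psi\le\overline\varphi+\delta_2$ on $B_2^1$ and $\varphi\ge\underline\psi-\delta_1$ on $B_1^1$. Thus
$$
R(\tau,\nu_2)\le\overline\varphi(X_{\tau\wedge\nu_2})+\delta_2,\qquad R(\nu_1,\sigma)\ge\underline\psi(X_{\nu_1\wedge\sigma})-\delta_1.
$$
By optional sampling,
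$$
E^x[R(\tau,\nu_2)\mid\mathcal F_\nu]\le\overline\varphi(X_\nu)+\delta_2,\qquad E^x[R(\nu_1,\sigma)\mid\mathcal F_\nu]\ge\underline\psi(X_\nu)-\delta_1. \tag{2.4}
$$
On $\{\nu=\nu_1\}$, combine the first inequality with $R(\nu_1,\sigma)\ge\varphi(X_\nu)\ge\overline\varphi(X_\nu)-\delta_1$. On $\{\nu=\nu_2\}$, combine the second with $R(\tau,\nu_2)\le\psi(X_\nu)\le\underline\psi(X_\nu)+\delta_2$. In either case,
$$
E^x[R(\tau,\nu_2)-R(\nu_1,\sigma)\mid\mathcal F_\nu]\le\delta_1+\delta_2 .
$$
Taking expectations proves the bound. The last assertion follows from Lemma 2.1. ∎

This recovers the optimality of the OLA rule in [7] for bounded rewards. For small defects, no uncoupled rule improves the bound to first order.

**THEOREM 2.3.** *Let $\varepsilon_1,\varepsilon_2\ge0$ and $\varepsilon=\varepsilon_1+\varepsilon_2\le1/4$. Every uncoupled rule has gap at least $\varepsilon-4\varepsilon^2$ in some three-state game that satisfies Assumption 2.3 and $\delta_i\le\varepsilon_i$ for $i=1,2$.*

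**PROOF.** Take the chain $0\to1\to2$, started at $0$ and absorbed at $2$. Let
$$
\varphi=(\tfrac12-\varepsilon_1,\ y,\ \tfrac12),\qquad \psi=(\tfrac12+\varepsilon_2,\ z,\ \tfrac12),\qquad \chi=\tfrac12(\varphi+\psi),
$$
where $(y,z)$ is $(0,1)$, $(0,0)$ or $(1,1)$. All three games satisfy Assumption 2.3, with $\delta_1=(1-y)\varepsilon_1$ and $\delta_2=z\varepsilon_2$.

Let $\pi_1$ be the probability that I stops at time $0$ when $y=0$. Let $\pi_2$ be the corresponding probability for II when $z=1$. Deviations to fixed times give the following lower bounds on the gap.

| $(y,z)$ | I deviates to | II deviates to | Lower bound |
|---|---|---|---|
| $(0,1)$ | $2$ | $2$ | $\varepsilon_1\pi_1+\varepsilon_2\pi_2$ |
| $(0,0)$ | $0$ | $1$ | $(1-\pi_1)(\frac12-\varepsilon_1)$ |
| $(1,1)$ | $1$ | $0$ | $(1-\pi_2)(\frac12-\varepsilon_2)$ |

If one of the last two bounds exceeds $\varepsilon$, we are done. Otherwise $\pi_1,\pi_2\ge1-4\varepsilon$, and the first bound is at least $\varepsilon-4\varepsilon^2$. ∎

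## 3. FAILURE OF THE $k$-SLA RULE FOR $k\ge2$

Our examples are discrete versions of the noisy duel [15]. Fix an even integer $N\ge2$, an integer $L\ge1$, and $\kappa\in(0,1)$. The state space is
$$
S_L=\{0\}\cup\{(h,t):1\le h\le L,\ t\ge1\}.
$$
From $0$, the chain moves to $(h,1)$ with $h$ uniform. It then moves deterministically from $(h,t)$ to $(h,t+1)$. We call $h$ the *branch* and $t$ the *time*; the state $0$ has time $0$. For $L=1$ this is the shift on the nonnegative integers.

The even times $t\le N$ are the *turns* of I. All other times are turns of II. On each branch, choose nondecreasing *accuracy functions*
$$
p_1,p_2:\{0,1,\dots,\infty\}\to[0,1],\qquad p_i(0)=0,\qquad p_i(t)=1\ \ (t\ge N).
$$
Suppressing the branch, define
$$
g_i(t)=\begin{cases}(1-\kappa)p_i(t)+\kappa\,\dfrac{t+1}{t+2},&t\text{ is a turn of player }i,\\[2mm]0,&\text{otherwise},\end{cases} \tag{3.1}
$$
$$
\varphi=g_1,\qquad \psi=1-g_2,\qquad \chi=\tfrac12(\varphi+\psi). \tag{3.2}
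$$
We call this game a *duel*, and we start it at $0$.

Call $R$ the *gain* of I and $1-R$ the gain of II. The gap is the sum of the two best-response expected gains, minus $1$. Formula (3.1) gives two estimates, valid for either player.

* **(a)** If player $i$ stops at one of his turns $t$, and the opponent does not stop earlier, then $i$ gains at least $p_i(t)-\kappa$.
* **(b)** If player $i$ stops strictly first, at any time $t$, then his opponent gains at least $1-p_i(t)-\kappa$.

**LEMMA 3.1.** *Every duel has a value and satisfies Assumption 2.2 at every depth $2\le k\le\infty$, with*
$$
B_1^k=\{t\ge N\},\qquad B_2^k=\emptyset. \tag{3.3}
$$
*The functions $\overline\varphi,\underline\psi$ and the sets $B_i^k$, $1\le k\le\infty$, do not depend on the accuracy functions.*

**PROOF.** At each time, only one $g_i$ is nonzero, and it is less than $1$. Hence $\varphi<\chi<\psi$.

Each $g_i$ increases strictly along the turns of player $i$. Every time $t<N$ is followed, at $t+1$ or $t+2$, by a turn of I with larger $\varphi$. After time $N$, the function $\varphi$ vanishes. Every time $t$ is followed, at $t+1$ or $t+2$, by a turn of II with smaller $\psi$. At the state $0$, these statements hold with the same step on all branches. This proves (3.3). Conditions (2) and (3) of Assumption 2.2 follow, and condition (4) holds because $\psi(X_n)\to0$.

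We have $\underline\psi=0$. The function $\overline\varphi$ equals $1-\kappa/(N+2)$ for $t\le N$ and $0$ afterwards. The set $B_1^1$ consists of the turns of I and the times after $N$, and $B_2^1$ consists of the odd times before $N$.

Finally, from a time $t\ge N$, immediate stopping by I and no stopping by II form a saddle point. Backward induction with $v=\max\{\varphi,\min\{\psi,Pv\}\}$ gives the value at earlier times. ∎

**REMARK.** An empty $B_2^k$ is permitted in [7]. To make both regions nonempty, add a disjoint copy of the chain with rewards $(1-\psi,1-\chi,1-\varphi)$. This does not affect the game started at $0$.

**THEOREM 3.2.** *For every $\kappa\in(0,1)$, there is a game satisfying Assumption 2.2 at all depths $k\ge2$ in which the $k$-SLA rule has gap at least $1-\kappa$ for all these $k$. Theorem 4.1 of [7] is false for each $k\ge2$, and so are Theorem 4.2 and Corollary 4.3 of [7].*

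**PROOF.** Take $L=1$, $N=2$ and $p_2(1)=1$. The rewards are as follows.

| $t$ | $0$ | $1$ | $2$ | $t\ge3$ |
|---|---|---|---|---|
| $\varphi$ | $\kappa/2$ | $0$ | $1-\kappa/4$ | $0$ |
| $\psi$ | $1$ | $\kappa/3$ | $1$ | $\kappa/(t+2)$ |

By (3.3), the $k$-SLA rule is $(2,\infty)$. Its payoff is $1-\kappa/4$, and this is the value at $0$ according to each of the three cited statements. But II can reduce the payoff to $\kappa/3$ by stopping at time $1$. The gap is therefore at least $1-\kappa$, and the true value at $0$ is $\kappa/2$. ∎

The rule fails because I counts on a reward that II can prevent him from reaching. The next theorem shows that the additive form of the value cannot be saved by choosing different summands.

**THEOREM 3.3.** *For every $\varepsilon>0$, there are $N$ and $\kappa$ with the following property. For any real-valued maps $F,G$, some duel with these parameters and $L=1$ satisfies*
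$$
|v(0)-F(\varphi)-G(\psi)|\ge\tfrac12-\varepsilon. \tag{3.4}
$$

**PROOF.** Take $N=2n+2$. For $1\le i,j\le n$, let $v_{ij}$ be the value at $0$ of the duel with
$$
p_1(t)=\mathbf 1_{\{t\ge2i\}},\qquad p_2(t)=\mathbf 1_{\{t\ge2j+1\}}.
$$
If $i\le j$, then I secures $1-\kappa$ by stopping at $2i$, by (a) and (b). If $i>j$, then II holds the payoff to at most $\kappa$ by stopping at $2j+1$. Hence
$$
\sum_{i=1}^nv_{ii}-\sum_{i=1}^{n-1}v_{i+1,i}-v_{1n}\ge n-1-2n\kappa .
$$
The same signed sum vanishes for every array of the form $F_i+G_j$. So one of its $2n$ entries has error at least $\frac12-\frac1{2n}-\kappa$. Take $n$ large and $\kappa$ small. ∎

The constant $1/2$ has error at most $1/2$ in every game. Thus no sum $F(\varphi)+G(\psi)$ has a better worst-case guarantee than a constant. By Lemma 3.1, this remains true if both summands may use all the look-ahead regions. Bismut's decomposition [5] is unaffected, since each of its summands depends on both rewards.

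## 4. THE OPTIMAL GAP FOR UNCOUPLED RULES

Put
$$
\alpha=1-\frac1{\sqrt2},\qquad \beta=\frac1{\sqrt2}. \tag{4.1}
$$
We begin with the upper bound. The rule that attains it does not even use $P$.

**THEOREM 4.1.** *Let I draw $\theta$ uniformly from $[\alpha,1]$, and let II draw $\eta$ uniformly from $[0,\beta]$. Define*
$$
\tau^*=\inf\{n:\varphi(X_n)\ge\theta\},\qquad \sigma^*=\inf\{n:\psi(X_n)\le\eta\}. \tag{4.2}
$$
*Under Assumption 2.1 alone, $\Gamma^x(\tau^*,\sigma^*)\le\sqrt2-1$ for every $x$.*

**PROOF.** Fix a path of the chain and two times $t,u\in\{0,1,\dots,\infty\}$. It suffices to show that the average of $R(t,\sigma^*)-R(\tau^*,u)$ over the thresholds is at most $\sqrt2-1$.

Suppose that $t\le u$. Put $M=\varphi(X_t)$ if $t<\infty$, and $M=\xi$ otherwise. We claim that
$$
R(t,\sigma^*)\le\max\{M,\eta\},\qquad R(\tau^*,u)\ge\theta\,\mathbf 1_{\{\theta\le M\}}. \tag{4.3}
$$
If $\sigma^*$ is finite and $\sigma^*\le t$, the first payoff is at most $\psi(X_{\sigma^*})\le\eta$. Otherwise it equals $M$. For the second inequality, let $\theta\le M$. If $t<\infty$, then $\tau^*\le t\le u$, so the payoff is at least $\varphi(X_{\tau^*})\ge\theta$. If $t=u=\infty$, the payoff is $\varphi(X_{\tau^*})$ or $\xi$, and is again at least $\theta$.

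For every $M\in[0,1]$,
$$
E[\max\{M,\eta\}]\le\frac{M^2+\beta^2}{2\beta},\qquad E[\theta\mathbf 1_{\{\theta\le M\}}]\ge\frac{M^2-\alpha^2}{2\beta}.
$$
The first is an equality for $M\le\beta$, and follows from $2\beta M\le M^2+\beta^2$ otherwise. The second is an equality for $M\ge\alpha$, and is trivial otherwise. The difference of the right-hand sides is $(\alpha^2+\beta^2)/(2\beta)=\sqrt2-1$.

If $u<t$, exchange the players by replacing $(\varphi,\psi,R,\theta,\eta)$ with $(1-\psi,1-\varphi,1-R,1-\eta,1-\theta)$. The laws of the thresholds are unchanged, so the same estimate applies. ∎

For the lower bound we need a law for $M$ against which no threshold does better. It plays the part of the equalizing distribution in the pricing problem of [13].

**LEMMA 4.2.** *The function*
$$
\rho(y)=\frac{1-2y^2}{2y^2(1-y)},\qquad \alpha\le y\le\beta,
$$
*is a probability density. If $M$ has this density, then for all $\theta\in[0,1]$,*
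$$
\Phi(\theta):=E\big[\max\{M,1-\theta\}-\theta\mathbf 1_{\{\theta\le M\}}\big]\ge\sqrt2-1. \tag{4.4}
$$

**PROOF.** We have $\rho\ge0$ and $\rho(y)=\frac1{2y^2}+\frac1{2y}-\frac1{2(1-y)}$. Therefore
$$
Q(y):=\int_y^\beta\rho=\frac1{2y}-\frac1{2\beta}+\frac12\log\frac{\alpha\beta}{y(1-y)},\qquad Q(\alpha)=\frac1{2\alpha}-\frac1{2\beta}=1.
$$
For $\alpha<\theta<\beta$,
$$
Q(\theta)-Q(1-\theta)=\frac1{2\theta}-\frac1{2(1-\theta)}=\theta\rho(\theta)-1,
$$
so that
$$
\Phi'(\theta)=Q(1-\theta)-1-Q(\theta)+\theta\rho(\theta)=0.
$$
The function $\Phi$ is continuous. It equals $1-2\theta$ on $[0,\alpha]$ and the constant $E[M]$ on $[\beta,1]$. Its minimum is thus $1-2\alpha=\sqrt2-1$. ∎

We now construct a random duel with one slow player and one fast player. Neither will be able to tell which role he has, or at what level the two rewards cross. A random shift of time hides the level, and a random change of scale hides the roles. This use of long chains of indistinguishable cases is in the spirit of Rubinstein's electronic mail game [16].

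Fix an integer $K\ge4$, and put
$$
T=K^{K+1},\qquad N=2(K+2)T,\qquad \kappa=1/K. \tag{4.5}
$$
On one branch, draw the following variables independently:

* the slow player $s$, uniform on $\{1,2\}$;
* a level $M$ with density $\rho$;
* a scale $j$, uniform on $\{1,\dots,K\}$;
* a time $c$, uniform on $\{T+1,\dots,(K+1)T\}$.

Let $f=3-s$ be the fast player, and let $m=(\lfloor KM\rfloor-1)/K$. Since $\alpha>1/4$,
$$
m\ge0,\qquad M-2/K<m\le M-1/K.
$$
Write $\langle y\rangle=\min\{1,\max\{0,y\}\}$ and set
$$
p_s(t)=\Big\langle m+\frac{t-c}{K^{j+1}}\Big\rangle,\qquad p_f(t)=\Big\langle 1-m+\frac{t-c}{K^{j}}\Big\rangle. \tag{4.6}
$$
Thus $p_i(t)=\langle(t-a_i)/K^{l_i}\rangle$, where
$$
(l_s,a_s)=(j+1,\ c-mK^{j+1}),\qquad (l_f,a_f)=(j,\ c-(1-m)K^j).
$$
Because $Km$ is an integer, the pair $Y_i=(l_i,a_i)$ satisfies
$$
Y_i\in\{1,\dots,K+1\}\times\{1,\dots,(K+1)T\}. \tag{4.7}
$$
In particular, $p_i(0)=0$ and $p_i(N)=1$, so (4.6) defines accuracy functions. The reward of player $i$ on this branch is determined by $Y_i$. Put $U=(s,M)$.

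**LEMMA 4.3.** *Suppose the players stop on this branch at times $t_1,t_2\le\infty$, and put $\theta_i=p_i(t_i)$. Each player has a deviation, to a finite positive time depending only on $(s,j,c)$, such that the sum of the two deviation gains, minus $1$, is at least*
$$
\max\{M,1-\theta_f\}-\theta_s\mathbf 1_{\{\theta_s\le M\}}-4/K. \tag{4.8}
$$

**PROOF.** The slow player deviates to his turn $t\in\{c,c+1\}$.

* If $t_f<t$, then $t_f\le c$ and $\theta_f\le1-m$. By (b), he gains at least $1-\theta_f-\kappa$.
* If $t_f\ge t$, then $\theta_f\ge1-m$. By (a), he gains at least $m-\kappa$.

In both cases his gain is at least $\max\{m,1-\theta_f\}-\kappa\ge\max\{M,1-\theta_f\}-3/K$.

The fast player deviates to his turn $u\in\{c+K^j,c+K^j+1\}$. Note that $u<N$ and $p_f(u)=1$.

* If $t_s<u$, then $\theta_s\le p_s(c+K^j)\le m+1/K\le M$. By (b), he gains at least $1-\theta_s-\kappa$.
* If $t_s\ge u$, then by (a) he gains at least $1-\kappa$.

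In both cases his gain is at least $1-\theta_s\mathbf 1_{\{\theta_s\le M\}}-1/K$. Adding the two estimates gives (4.8). ∎

Let $\mathcal H$ and $\mathcal I$ denote entropy and mutual information, with natural logarithms. We use the chain rule, the data processing inequality, and Pinsker's inequality [17]. The last says that the total variation distance between the joint law of $(U,V)$ and the product of its marginals is at most $\sqrt{\mathcal I(U;V)/2}$.

**LEMMA 4.4.** *For $i=1,2$, we have $\mathcal I(U;Y_i)\le2/K$.*

**PROOF.** By (4.7), $\mathcal H(Y_i)\le\log((K+1)^2T)$. Given $U$, the map $(j,c)\mapsto Y_i$ is injective, so $\mathcal H(Y_i\mid U)=\log(K^2T)$. The difference is at most $2\log(1+1/K)\le2/K$. ∎

We prove the lower bound for a larger class of rules. In an uncoupled rule *with $b$ bits of advice*, both players also receive a message $W$. This may be any function of the entire game with at most $2^b$ possible values. For example, it may be the transcript of a deterministic exchange of $b$ bits between the players.

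**THEOREM 4.5.** *Let $K\ge4$, $L\ge1$ and $0\le b\le L/K$. Every uncoupled rule with $b$ bits of advice has gap at least*
$$
\sqrt2-1-\frac7{\sqrt K} \tag{4.9}
$$
*in some duel on $S_L$ with the parameters (4.5). For rules without advice, one may take the deterministic chain $S_1$.*

**PROOF.** Apply the construction (4.6) independently on the $L$ branches, and mark its variables with the branch index $h$. Only finitely many games can result. We show that their average gap is at least (4.9).

Let $\mathbf Y_i=(Y_{i,h})_{h\le L}$. Let $\theta_{i,h}$ be the accuracy of player $i$ at his stopping time along branch $h$. It is a function of $\mathbf Y_i$, the message $W$, and his private random variable.

The branch is known at time $1$, so the deviations of Lemma 4.3 on the different branches combine into stopping times. For $U=(s,M)$, define
$$
\Lambda_i(U,\theta)=\begin{cases}-\theta\mathbf 1_{\{\theta\le M\}},&s=i,\\ \max\{M,1-\theta\},&s\ne i.\end{cases}
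$$
Lemma 4.3 gives
$$
E[\Gamma^0]\ge\sum_{i=1}^2\frac1L\sum_{h=1}^LE[\Lambda_i(U_h,\theta_{i,h})]-\frac4K. \tag{4.10}
$$

If $\theta$ is independent of $U$, then Lemma 4.2 yields
$$
E[\Lambda_i(U,\theta)]=\tfrac12E[\Phi(\theta)]\ge\tfrac12(\sqrt2-1).
$$
Since $|\Lambda_i|\le1$, Pinsker's inequality gives, in general,
$$
E[\Lambda_i(U_h,\theta_{i,h})]\ge\tfrac12(\sqrt2-1)-\sqrt{2\,\mathcal I(U_h;\theta_{i,h})}. \tag{4.11}
$$

It remains to bound the information. We have
$$
\begin{aligned}
\sum_h\mathcal I(U_h;\theta_{i,h})&\le\sum_h\mathcal I(U_h;\mathbf Y_i,W)\\
&\le\mathcal I(U_1,\dots,U_L;\mathbf Y_i,W)\\
&\le\sum_h\mathcal I(U_h;Y_{i,h})+\mathcal H(W)\\
&\le\frac{2L}K+b\log2\le\frac{3L}K.
\end{aligned}
$$
The first line is data processing. The second and third use the chain rule and the independence of the branches. The last uses Lemma 4.4.

Insert (4.11) in (4.10) and use the concavity of the square root. Since $K\ge4$,
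$$
E[\Gamma^0]\ge\sqrt2-1-2\sqrt{\frac6K}-\frac4K\ge\sqrt2-1-\frac7{\sqrt K}. \qquad ∎
$$

Formally, $\gamma_k$ is the infimum, over uncoupled rules, of the supremum of the gap over all initial states and all games satisfying Assumptions 2.1 and 2.2 at depth $k$.

**COROLLARY 4.6.** *We have $\gamma_1=0$ and $\gamma_k=\sqrt2-1$ for $2\le k\le\infty$. The corresponding constant under Assumption 2.1 alone is also $\sqrt2-1$. The infima are attained by the OLA rule in the first case and by (4.2) in the others.*

**PROOF.** Theorems 2.2 and 4.1 give the upper bounds. For the lower bounds, use Lemma 3.1 and let $K\to\infty$ in Theorem 4.5. ∎

**REMARK.** By Lemma 3.1, the lower bound persists if each player is told the opponent's one-player value function and all his look-ahead regions. Moreover, for fixed $K$, the chain $S_L$ has $LN+1$ states up to time $N$. To improve on $\sqrt2-1$ by a fixed amount on these chains, one therefore needs a number of bits of advice at least proportional to the number of those states. We have not tried to minimize the length $N$.

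Finally, randomization is necessary to attain the constant.

**THEOREM 4.7.** *If uncoupled rules must use nonrandomized stopping times, the constant $\sqrt2-1$ in Corollary 4.6 becomes $1/2$. It is attained by (4.2) with $\theta=\eta=1/2$.*

**PROOF.** With these thresholds, the difference of the bounds in (4.3) is
$$
\max\{M,\tfrac12\}-\tfrac12\mathbf 1_{\{M\ge1/2\}}\le\tfrac12 .
$$
The proof of Theorem 4.1 then gives the upper bound.

For the lower bound, take $L=1$, $N$ divisible by $4$, and $p_1(t)=\min\{t/N,1\}$. The rule assigns to I a fixed time $\tau^*$, whatever $p_2$ may be.

If $\tau^*\le N/2$, choose $p_2(t)=\mathbf 1_{\{t\ge N\}}$. By (a) and (b), I gains at least $1-\kappa$ by deviating to $N$, and II gains at least $\frac12-\kappa$ by deviating to $N+1$.

If $\tau^*>N/2$, choose $p_2(t)=\mathbf 1_{\{t\ge N/2-1\}}$. Then I gains at least $\frac12-\frac2N-\kappa$ by deviating to $N/2-2$, and II gains at least $1-\kappa$ by deviating to $N/2-1$.

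In either case the gap is at least $\frac12-\frac2N-2\kappa$. Let $N\to\infty$ and $\kappa\to0$. ∎
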